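# How Fast Can Error Accumulate in Gradual Fine-Tuning? Sharp Rates for Gradient Flow on Smooth Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual fine-tuning (GFT) trains one model on a sequence of source domains chosen by routing in a Wasserstein graph. The guarantee of Ma, Louvan and Wang grows linearly with the number $\kappa$ of stages, even when every source is close to the target. We determine how far this growth can be reduced when each stage is a gradient flow in a fixed cube of $\mathbb R^d$, the target risk has $k$ bounded derivatives, and every training gradient is within $\delta$ of the target gradient. For all integers $d,k\ge2$, we find the worst-case increase in target risk up to constants depending on $d$ and $k$. For $k\le d-2$ it is $\min\{\kappa\delta,1\}$, so linear growth cannot be improved. For $k>d$ it is first linear, then grows as $\kappa^{(d-1)/(k+d-1)}$, and then saturates. The two remaining cases have logarithmic factors, which we also determine. The lower bounds hold on routes selected, from exact distances, by the nearest-neighbor and spanning-tree strategies. For $k\le d-2$, fine-tuning on $\kappa$ fresh samples of size $n$ from the target itself can raise the target risk by order $\min\{\kappa/\sqrt n,1\}$.

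## 1 Introduction

Ma et al. (2024) adapt a model to an unlabeled target domain $D_T$ by fine-tuning it on sources $D_1,\dots,D_\kappa$ in turn. They bound the final target risk by the first training error plus several terms. Two of these accumulate along the route:

$$\sum_{t<\kappa}W_p(D_t,D_{t+1})\qquad\text{and}\qquad\sum_{t\le\kappa}\frac1{\sqrt{n_t}},\tag{1}$$

where $n_t$ is the size of the $t$-th sample. Their routing strategies are designed to keep the bound small.

Both sums look wasteful. A route can be long while staying near the target, and independent sampling errors might be expected to cancel. Indeed, if each stage finds a global empirical minimizer, only the last domain matters. However, the step-by-step estimate behind (1) needs only that a stage does not increase its own training loss. It therefore also covers local gradient training, which is how fine-tuning is done in practice. We ask whether error really accumulates under such training.

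We make two contributions for the gradient-flow version of GFT. First, we give matching upper and lower bounds on the increase in target risk along routes that stay near the target. The answer depends on how the smoothness of the risk compares with the number of parameters. When $d\ge k+2$, the first sum in (1) has the right order until it reaches a constant. When $k\ge d$, it can be improved polynomially on long routes. Second, we show that for $d\ge k+2$ the second sum also has the right order, with no domain shift at all.

The lower bounds come from a ratchet. Small tilts of alternating sign move the parameters back and forth in one coordinate, and the landscape turns this motion into a steady climb. Smoothness limits how tightly the ratchet can be folded into the parameter space. The upper bounds show that no other landscape does better.

## 2 Related Work

**Error along a sequence of domains.** For gradual self-training, Kumar et al. (2020) gave a bound exponential in the number of domains, and Wang et al. (2022) gave a linear one. Ma et al. (2024) adapted the latter to labeled sources, without a lower bound. Campagne et al. (2026) show that errors along a transfer path are damped when every stage contracts towards its task optimum. Chakraborty and Maity (2026) study minimax rates for estimators that use all sources jointly. We assume no contraction and study the sequential procedure itself.

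**Biased gradient methods.** The closest result we know is due to Tadić and Doucet (2017). For $k>d$, they use Yomdin's (1983) quantitative Sard theorem to bound the asymptotic oscillation of the objective under gradient bias $\delta$ by $O(\delta^{(k-d)/(k-1)})$. Bolte et al. (2024) treat semialgebraic objectives. Both use the fact that the objective can rise only through near-critical values. Our upper bound on the saturation level for $k>d$ is their argument. These works allow arbitrary bias and have no notion of a stage. To our knowledge, the dependence on $\kappa$ and the matching constructions are new.

**Critical values and ratchets.** Our folding follows Peano's curve and Whitney's (1935) function that is nonconstant on an arc of critical points. Hurley (1995) relates failures of Sard's theorem to chain recurrence of gradient flows. For Sard's theorem at borderline smoothness, see Bates (1993) and Bourgain et al. (2013). Rectification of zero-mean forcing is familiar in physics (Magnasco, 1993), and winding valleys are a standard source of hard optimization problems (Vavasis, 1993).

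## 3 Problem Setup

A domain is a distribution of pairs $(x,y)$ with $\|x\|_2\le1$ and $y\in\{-1,1\}$. Classifiers $h_\theta$ have $d$ real parameters. We write $f(\theta)$ for the target risk and $f_t(\theta)$ for the empirical risk on the $t$-th source of the route.

Fix integers $d,k\ge2$ and let $\Theta=[-1,1]^d$. We assume that $f$ is $C^k$ on $[-2,2]^d$, with all partial derivatives of orders $1,\dots,k$ bounded by $1$. We also assume that each $f_t$ is $C^1$ and that, for some $\delta\in(0,1]$,

$$|\nabla f_t(\theta)-\nabla f(\theta)|\le\delta\qquad\text{for all }\theta\in\Theta.\tag{2}$$

If the parameter gradient of the loss is $1$-Lipschitz in $(x,y)$, the left side of (2) is at most $W_1(D_t,D_T)$ plus the sampling error of the gradient. Thus $\delta$ measures the radius of the route around the target, whereas (1) measures its length.

The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$ and $k$.

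**Problem Statement.** Under these assumptions, by how much can at most $\kappa$ stages of fine-tuning increase $f$?

## 4 Gradual Fine-Tuning by Gradient Flow

Stage $t$ starts at $\theta^{(t-1)}$, follows $\dot\theta=-\nabla f_t(\theta)$, and ends at $\theta^{(t)}$. It may stop at any finite time, or at the limit of a convergent trajectory. A *run* is a sequence of such stages whose trajectory stays in $\Theta$. A stage is *trained to tolerance $\eta$* if $|\nabla f_t(\theta^{(t)})|\le\eta$.

All our examples have the following form. Given a function $F$ with $|F|\le1/2$, use the hinge loss and the classifiers

$$h_\theta(x)=-2F(\theta)x_1+\theta_1x_2 .$$

In each domain, $y$ is uniform and $x=y(1/2,\zeta)$, where $\zeta\in[-1/4,1/4]$ is independent of $y$. The loss then equals $1+F(\theta)-\zeta\theta_1$. The target has $\mathbb E\zeta=0$, so

$$f=1+F,\qquad f_t=f-u_t\theta_1,\tag{3}$$

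where $u_t$ is the mean of $\zeta$ in the $t$-th sample. We call this a *tilt problem* if $f$ satisfies the derivative bounds of Section 3.

All domains of a tilt problem have the labeling function $\operatorname{sign}x_1$. The classifiers are linear in $x$ with bounded norm. They therefore meet the Lipschitz and Rademacher assumptions of Ma et al. with absolute constants.

## 5 Theoretical Analysis

Let

$$L=\log(e/\delta),\qquad M=(\kappa^{d-1}\delta^k)^{1/(k+d-1)},$$

and define

$$E(\kappa,\delta)=\begin{cases}\min\{\kappa\delta,\ 1\},&k\le d-2,\\ \min\{\kappa\delta,\ (\kappa\delta/L^k)^{1/2},\ 1\},&k=d-1,\\ \min\{\kappa\delta,\ M,\ L^{-d}\},&k=d,\\ \min\{\kappa\delta,\ M,\ \delta^{(k-d)/(k-1)}\},&k\ge d+1.\end{cases}\tag{4}$$

The next two theorems, proved in Appendices A and B, show that this is the worst-case increase.

**Theorem 5.1.** *Under the assumptions of Section 3, every run with at most $\kappa$ stages increases the target risk by at most $C\,E(\kappa,\delta)$.*

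**Theorem 5.2.** *For every integer $\kappa\ge1$ and every $\delta\in(0,1]$, there are a tilt problem, an initial point, a number $0<u\le\delta/8$ and an integer $J\le\kappa$ with the following property. Let $\zeta=0$ in the target and $\zeta=(-1)^tu$ in source $t$, for $t=1,\dots,J$. If every stage is trained to tolerance $c\delta$, then the trajectory stays in $\Theta$ and*

$$f(\theta^{(J)})-f(\theta^{(0)})\ge c\,E(\kappa,\delta).$$

The **first** entry in each line of (4) corresponds to (1), since the route in Theorem 5.2 has edges of length $2u\asymp\delta$. The **middle** entry arises because a stage can gain $h$ only by crossing a near-critical region of length $h/\delta$, and there is limited room for such regions at different heights. The **last** entry holds however many stages are used.

For example, take $d=2$ and $k=3$. The worst-case increase has order $\kappa\delta$ until $\kappa=\delta^{-1/3}$, then $\kappa^{1/4}\delta^{3/4}$ until $\kappa=1/\delta$, and $\sqrt\delta$ from then on.

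The signs in Theorem 5.2 need not be chosen by an adversary. Appendix C shows that sampling noise can supply them.

**Theorem 5.3.** *Let $d\ge k+2$ and $n\ge C$. There are a tilt problem and an initial point with the following property. Suppose each stage uses $n$ fresh independent examples from the target distribution and is trained to tolerance $c/\sqrt n$. Then the trajectory stays in $\Theta$, and for every $\kappa\ge C$, with probability at least $1-e^{-c\kappa}$,*

$$f(\theta^{(\kappa)})-f(\theta^{(0)})\ge c\min\{\kappa/\sqrt n,\ 1\}.$$

In particular, the second sum in (1) cannot be replaced by $(\sum_t1/n_t)^{1/2}$ for gradient-flow GFT. For comparison, training on the closest source or on the pooled sources takes one stage. Under (2), either baseline increases the target risk by $O(\delta)$.

## 6 Graph Routing

One might hope that a routing strategy would avoid the alternating order of Theorem 5.2. Features that the classifier ignores are enough to force that order.

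**Proposition 6.1.** *Features can be appended to the domains of Theorem 5.2, without changing any risk, so that the following holds for every $p\ge1$. All sources are within $W_p$-distance $\delta$ of the target. Given the exact distances, the nearest-neighbor and minimum-spanning-tree strategies of Ma et al. select $D_1\to\dots\to D_J$. So does their shortest-path strategy with edge threshold $4u$.*

*Proof.* Append the constant vector $2u(e_t+e_{t+1})\in\mathbb R^{J+2}$ to the features of $D_t$, with $t=J+1$ for the target. Feature norms remain at most $1$. Each domain has one atom per label, and matching atoms by label is optimal.

In units of $u^2$, the squared distance is $9$ between $D_J$ and $D_T$, and $12$ between consecutive sources. For every other pair it lies between $16$ and $20$. So the path $D_T,D_J,\dots,D_1$ is the nearest-neighbor path and the unique minimum spanning tree. It also consists of exactly the edges shorter than $4u$. Each strategy returns its candidate with the most data, which is the whole path. ∎

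## 7 Discussion

**Notes on exact minimization.** Ma et al. write each stage as an empirical risk minimization. If $\theta^{(\kappa)}$ minimizes $f_\kappa$ globally on $\Theta$, then (2) gives $f(\theta^{(\kappa)})-\min_\Theta f\le2\sqrt d\,\delta$ on every route. Our lower bounds concern local training and do not apply to that idealization. They do hold however long each gradient flow is continued, provided it ends within tolerance.

**Notes on dimension.** The sublinear bounds need $k\ge d-1$, so they are relevant when few parameters are tuned. The linear lower bounds for $d=k+2$ extend to every larger $d$, with the same constants, by adding unused parameters. They are worst-case examples, and we make no claim about particular architectures.

## 8 Conclusion

We determined the worst-case growth of target risk for gradient-flow GFT on smooth risks and nearby sources. (i) When $d\ge k+2$, both accumulating terms in the bound of Ma et al. are necessary. (ii) With more smoothness, the growth becomes sublinear at the rates in (4). (iii) Routing by short edges does not avoid the worst case. We have not treated discrete optimizers with large steps, or obtained sharp rates for routes whose edges are much shorter than their radius.

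## Appendix A: Proof of the Upper Bound

Throughout the appendices, $\rho=\delta^{1/(k-1)}$. For a set, $|\cdot|$ denotes Lebesgue measure.

Let $Z=\{\theta\in\Theta:|\nabla f|\le\delta\}$. Let $A_t$ be the largest value of $f$ on the trajectory up to the end of stage $t$, with $A_0=f(\theta^{(0)})$. Put

$$I_t=[A_{t-1},A_t],\qquad Z_t=Z\cap f^{-1}(I_t),\qquad A=\sum_t|I_t|.$$

It suffices to bound $A$. We use two consequences of (2).

- Along the flow, $\dot f\le-|\nabla f|(|\nabla f|-\delta)$. So $f$ strictly decreases outside $Z$.
- If $\theta'$ follows $\theta$ within one stage, then $f(\theta')-f(\theta)\le\delta|\theta'-\theta|$. This holds because $f_t$ does not increase and $f-f_t$ is $\delta$-Lipschitz.

The second fact and the bound on $\nabla f$ give $A\lesssim\min\{\kappa\delta,1\}$.

### A.1 The power laws

Let $\mathcal H(S)$ be the infimum of $\sum_i\operatorname{diam}S_i$ over countable covers of $S$. If $S$ is compact, finite covers by compact subsets give the same infimum.

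**Lemma A.1.** *We have $A\le|f(Z)|$ and $|I_t|\le\delta\,\mathcal H(Z_t)$.*

*Proof.* When $f$ first reaches a value above $A_0$, the trajectory must be in $Z$. This proves the first claim.

For the second, suppose $|I_t|>0$. Restrict attention to a part of stage $t$ in which $f$ goes from $A_{t-1}$ to $A_t$ and stays in $I_t$. Cover $Z_t$ by finitely many compact sets $S_i$, and repeat the following step. Advance to the first time, possibly the present, at which the trajectory lies in an unused $S_i$. Then skip to its last visit to $S_i$, and mark $S_i$ as used.

A used set is never visited again. Hence the trajectory avoids $Z$ in the interior of each advance and after the final skip, and $f$ does not increase there. Each skip gains at most $\delta\operatorname{diam}S_i$. ∎

We use the following theorem of Yomdin (1983). If $P$ is a polynomial of degree at most $k$ and $B\subset\mathbb R^d$ is a ball of radius $r$, then $P(B\cap\{|\nabla P|\le\varepsilon\})$ is covered by $C$ intervals of length $\varepsilon r$.

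Fix $w\in[\rho,1]$ and cover $\Theta$ by $O(w^{-d})$ grid cubes of side $w$. On each cube $Q$, the Taylor polynomial of degree $k-1$ approximates $f$ within $O(w^k)$ and $\nabla f$ within $O(w^{k-1})$. Since $\delta\le w^{k-1}$,

$$f(Z\cap Q)\text{ is covered by }O(1)\text{ intervals of length }w^k.\tag{5}$$

Call stage $t$ *long* if $|I_t|>w^k$. The intervals $I_t$ have disjoint interiors, so (5) implies that

$$\text{each grid cube meets }Z_t\text{ for only }O(1)\text{ long stages }t.\tag{6}$$

Apply Lemma A.1 with (6), and also with (5) at $w=\rho$. This gives

$$A\lesssim\kappa w^k+\delta w^{1-d}\qquad\text{and}\qquad A\lesssim\rho^{k-d}.$$

At $w=(\delta/\kappa)^{1/(k+d-1)}$, both terms of the first bound equal $M$. If this $w$ is below $\rho$, then $M=\delta w^{1-d}\ge\rho^{k-d}$ and the second bound applies. Thus $A\lesssim M$ in all cases. This proves Theorem 5.1 for $k\notin\{d-1,d\}$.

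### A.2 The borderline cases

**Lemma A.2.** *Let $2\le k\le d$ and $0<r_0\le1/2$. Let $Y\subset\Theta$ be compact and nonempty, and put $D=\operatorname{dist}(\cdot,Y)$. Assume $|\nabla f|\lesssim(D+r_0)^{k-1}$ wherever $D\le1$. Let $\mu$ be a finite Borel measure on $Y$ such that*

$$\mu(S)\lesssim R^{d-k}r^k\quad\text{whenever }r_0\le r\le R,\ \operatorname{diam}S\le R,\ \operatorname{diam}f(S)\le r^k.$$

*Then $\mu(Y)\lesssim\log^{-k}(1/r_0)$.*

*Proof.* Assume $\mu\ne0$. For $i\ge1$ with $r_i=2^ir_0\le1$, and nonempty Borel $S\subset Y$, define

$$P_i^S(\theta)=\inf_{z\in S}\max\Big\{\frac{D(\theta)}{r_i},\frac{|\theta-z|}{ir_i},\frac{|f(\theta)-f(z)|}{r_i^k}\Big\},\qquad U_i(S)=\{P_i^S\le1\}.$$

Note that $P^S_{i+1}\le P^S_i/2$. Let $a_i$ be the largest number such that $|U_i(S)|\ge a_i\mu(S)$ for all $S$.

At scale $i$, partition $S$ into cells $S'$ by a grid of diameter $ir_i$ in $\theta$ and of length $r_i^k$ in $f(\theta)$. The sets $U_i(S')\subset U_i(S)$ have bounded overlap, and

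$$\mu(S')\lesssim i^{d-k}r_i^d.\tag{7}$$

For each nonempty cell at scale $1$, the gradient assumption shows that $U_1(S')$ contains a ball of radius $cr_1$. Hence $a_1\gtrsim1$.

Now let $j<i\le2j$, and let $S'$ be a cell at scale $i$. The Lipschitz function $g=\min\{1,2(1-P_i^{S'})_+\}$ equals $1$ on $U_j(S')$ and vanishes outside $U_i(S')$. The entry $D/r_i$ contributes to $\nabla g$ only where $D\ge r_i/2$. So, almost everywhere,

$$|\nabla g|\lesssim\frac{\omega_i}{r_i},\qquad\omega_i=\Big[\frac1i+\Big(\frac{D+r_0}{r_i}\Big)^{k-1}\Big]\mathbf 1_{\{D\le r_i\}}.$$

The Sobolev inequality $\|g\|_{d/(d-1)}\lesssim\|\nabla g\|_1$ and (7) give

$$\int_{U_i(S')}\omega_i\gtrsim r_i\big(a_j\mu(S')\big)^{1-1/d}\gtrsim a_j^{1-1/d}\,i^{k/d-1}\mu(S').$$

Sum over the cells and then over $j<i\le2j$. We have $U_i(S)\subset U_{2j}(S)$, and $\sum_{j<i\le2j}\omega_i\lesssim1$ pointwise. Therefore

$$a_{2j}\gtrsim j^{k/d}a_j^{1-1/d}.$$

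For $b_j=a_j/j^k$ this reads $b_{2j}\ge c\,b_j^{1-1/d}$. Hence $b_j\ge\min\{b_1,c^d\}$ along powers of two. Take the largest power of two $j$ with $r_j\le1$, and use $|U_j(Y)|\le4^d$. ∎

In the rest of the proof we may assume that $\delta$ is small, since otherwise $E\gtrsim1$.

**Removing the points that are not flat.** Given a small $w\ge\rho$, set $\eta_j=w^{3^{1-j}}$. Let $Y$ be the set of points of $Z$ at which every partial derivative of order $j$ is at most $\eta_j$ in absolute value, for $1\le j\le k-1$. By Taylor's theorem, the gradient assumption of Lemma A.2 holds with $r_0=\eta_{k-1}^{1/(k-1)}\ge w$. (If $Y$ is empty, its contributions below vanish.)

Call a grid cube *bad* if it meets $Z\setminus Y$. We claim that

$$\text{the bad cubes have total volume }O(w^c).\tag{8}$$

On $Z$, first derivatives are at most $\delta\le\eta_1$. So at a point of $Z\setminus Y$ there are an order $1\le j\le k-2$, a partial derivative $g$ of $f$ of that order, and a coordinate $l$ with $|g|\le\eta_j$ and $|\partial_lg|>\eta_{j+1}$. Throughout the cube of that point, $|g|\le C\eta_j$ and $|\partial_lg|\ge\eta_{j+1}/2$.

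Cut each line in direction $l$ into segments of length at most $\eta_{j+1}/4$, using $O(1/\eta_{j+1})$ segments. If a segment contains a point with these two properties, then $g$ is monotone on it, with slope at least $\eta_{j+1}/4$ in absolute value. Such points therefore occupy length $O(\eta_j/\eta_{j+1})$ in the segment. By Fubini's theorem, their total volume is $O(\eta_j/\eta_{j+1}^2)=O(\eta_{j+1})$. Summing over the choices of $j,g,l$ proves (8).

**The case $k=d$.** Take $w=\rho$. By (5) and (8), $|f(Z\setminus Y)|\lesssim\rho^c$. Lift Lebesgue measure on $f(Y)$ to a measure $\mu$ on $Y$ through a Borel section of $f|_Y$. Then $\mu(S)\le\operatorname{diam}f(S)$, so Lemma A.2 gives $|f(Y)|\lesssim L^{-d}$. By Lemma A.1, $A\lesssim L^{-d}$.

**The case $k=d-1$.** We may assume $L^{-k}\le\kappa\delta\le L^k$, since otherwise $E=\min\{\kappa\delta,1\}$. Choose $w$ so that

$$w^k=\big(\delta/(\kappa L^k)\big)^{1/2}\in[\delta L^{-k},\delta].$$

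For small $\delta$, we have $w\ge\rho$ and $\log(1/w)\asymp L$.

Frostman's lemma (Mattila, 1995, Theorem 8.8) gives a measure $\mu_t$ on the compact set $Z_t\cap Y$ with $\mu_t(S)\le\operatorname{diam}S$ for all $S$ and with mass at least $c\,\mathcal H(Z_t\cap Y)$. Put $\mu=w^k\sum_{t\text{ long}}\mu_t$. For $r\ge r_0\ge w$, an interval of length $r^k$ meets $I_t$ for at most $3r^k/w^k$ long stages. Thus $\mu$ satisfies the hypothesis of Lemma A.2, and

$$\sum_{t\text{ long}}\mathcal H(Z_t\cap Y)\lesssim w^{-k}L^{-k}.$$

By (6) and (8), $\sum_{t\text{ long}}\mathcal H(Z_t\setminus Y)\lesssim w^{1-d+c}\lesssim w^{-k}L^{-k}$. Lemma A.1 now gives

$$A\lesssim\kappa w^k+\delta w^{-k}L^{-k}=2(\kappa\delta/L^k)^{1/2}.$$

This completes the proof of Theorem 5.1. ∎

## Appendix B: Proof of the Lower Bound

We fold a chain of bricks into a cube, build a ratchet along the chain, and then choose the scales.

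### B.1 Folding

**Lemma B.1.** *Let $\sigma\ge1$ and $m\ge2$, and tile $\mathbb R^d$ by a grid of bricks of size $\sigma\times1\times\dots\times1$. There are distinct bricks $B_1,\dots,B_m$, with consecutive ones sharing a face, such that*

$$|i-j|\lesssim(1+\operatorname{dist}(B_i,B_j))^k.\tag{9}$$

*They lie in a cube of side*

$$O\big(\sigma+(\Lambda^{d-1}\sigma m)^{1/d}+\Lambda'm^{1/k}\big).$$

*Here $\Lambda=1+\log\sigma$ if $k=d-1$, and $\Lambda'=\log m$ if $k=d$. Otherwise each of these factors is $1$.*

*Proof.* We build chains that run between opposite corners of their bounding boxes, starting from one brick. Suppose the current chain has $m_r$ bricks. Choose a coordinate $l$, and let $b_l\in\{\sigma,1\}$ be the brick length in that direction. Place three copies of the chain in a row along direction $l$, reflecting the middle copy in all other coordinates. Join them by two straight connectors of $\lceil m_r^{1/k}/b_l\rceil$ bricks each. Then $3m_r\le m_{r+1}\le3m_r+4\sqrt{m_r}$, so $m_r\asymp3^r$.

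Let $n_{ij}$ be the $\ell^1$ distance between the grid indices of $B_i$ and $B_j$. We show by induction that

$$|i-j|\le n_{ij}+3\operatorname{dist}(B_i,B_j)^k.$$

There are three cases.

- If both bricks are in one connector, then $|i-j|=n_{ij}$.
- If a whole connector lies strictly between them, their distance is at least $m_r^{1/k}$. The copies contribute at most $3m_r$ to $|i-j|$, and the connectors at most $n_{ij}$.
- Otherwise both lie in one copy or its adjacent connectors. Sliding a connector brick to the adjacent end of that copy reduces $|i-j|$ and $n_{ij}$ equally and does not increase the distance. The induction hypothesis then applies.

Since $n_{ij}\le d(1+\operatorname{dist}(B_i,B_j))$, this proves (9).

To choose the directions, keep a list of *nominal* sides, initially $(\sigma/\Lambda,1,\dots,1)$. Note that $\sigma/\Lambda\ge1$. At step $r$, choose a coordinate with the smallest nominal side $\lambda_r$, and triple that side. All nominal sides are within a factor $3$ of the smallest, except possibly the first before it is tripled. Their product is $3^r\sigma/\Lambda$, so

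$$\lambda_r\asymp\min\{3^{r/(d-1)},(3^r\sigma/\Lambda)^{1/d}\}.$$

Stop at the first $q$ with $3^q\ge m$, and keep the first $m$ bricks.

If $\ell_l$ is the actual side in direction $l$, a step in that direction replaces $\ell_l+b_l$ by at most $3(\ell_l+b_l)+2m_r^{1/k}$. Unrolling this recursion bounds every final side by

$$O\Big(\sigma+\Lambda\lambda_q+\lambda_q\sum_{r<q}g_r\Big),\qquad g_r=3^{r/k}/\lambda_r.$$

Up to constant factors, $g_r$ starts at $1$ and is geometric with ratio $3^{1/k-1/(d-1)}$ for the first $(d-1)\log_3(\sigma/\Lambda)$ steps. After that it is geometric with ratio $3^{1/k-1/d}$. Both ratios exceed $1$ if $k<d-1$, and both are below $1$ if $k>d$. The first equals $1$ if $k=d-1$, and the second equals $1$ if $k=d$. In all four cases $\sum_{r<q}g_r\lesssim\Lambda+\Lambda'g_q$, which gives the stated side. ∎

### B.2 The ratchet

Let $0<w\le s$ and $mw^k\le1$. Take the chain of Lemma B.1 with $\sigma=s/w$, scale it by $w$, and assume that it fits in $\Theta$. In the coordinates $\xi=(\theta_1/s,\theta_2/w,\dots,\theta_d/w)$, the bricks are unit cubes. Discard the first and last, so that each remaining cube has an entry face and an exit face.

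**The track.** For each ordered pair of distinct faces of a unit cube, fix a smooth embedded arc through the interior that joins their centers. Choose it straight and normal to the faces near its ends, and let it contain a marked straight piece parallel to $e_2$. These arcs join into a smooth curve $\Gamma$. Let $\ell$ be the greatest length of an arc.

There are finitely many types of arc, so $\Gamma$ has a tubular neighborhood of some fixed radius $r_*<1$. For a point of this tube, let $\tau$ be the arclength coordinate of its projection on $\Gamma$, and let $\nu$ be its normal displacement. We take $r_*$ small enough that the derivative of $\tau$ in the tangent direction is at least $1/2$.

**The teeth.** In each marked piece, place $2N$ disjoint closed intervals of a fixed length, called *teeth*. Number the teeth consecutively along $\Gamma$. Let $\beta_j\ge0$ be a translate of a fixed smooth bump of integral $1$, supported in tooth $j$. Define

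$$\Phi=\varphi(\tau)+\psi(\tau)\nu_1+K|\nu|^2,$$

where $\varphi$ and $\psi$ vanish at the start of $\Gamma$ and

$$\varphi'=-1+a\sum_j\beta_j,\qquad\psi'=-b\sum_j(-1)^j\beta_j.$$

The constants are chosen in the order

$$b=\frac1{16},\qquad K>\frac{4(4\ell+2)}{r_*^2},\qquad a=\frac b{16K},\qquad N=\lceil\ell/a\rceil.$$

Then $|\psi|\le b$, and $\psi$ vanishes outside the marked pieces. The teeth of each cube add at least $2\ell$ to $\varphi$, so

$$\varphi(\tau')-\varphi(\tau)\ge\tau'-\tau-4\ell\qquad(\tau'\ge\tau).\tag{10}$$

Over tooth $j$,

$$\partial_\tau\Phi=-1+\beta_j(\tau)\big(a-(-1)^jb\nu_1\big).\tag{11}$$

So a sufficient displacement $\nu_1$ of sign $(-1)^j$ removes the barrier at that tooth.

**Extension to the whole space.** Let $\tau_i$ be the point at which $\Gamma$ enters brick $i$. In the $\theta$ coordinates, take a maximal $w$-separated subset of the union of the bricks. To each of its points assign the value $w^k\varphi(\tau_i)$, where brick $i$ contains the point. These values are $O(1)$. By (9), the values at $z$ and $z'$ differ by $O(|z-z'|^k)$.

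Under these two conditions, Whitney's extension theorem (Stein, 1970, Chapter VI) gives a function $G$ of $C^k$ norm $O(1)$ that takes these values and has vanishing derivatives at these points. (For a finite set, the extension is constant near each point and hence smooth.) By Taylor's theorem and (9), the derivatives of order $j$ of $G-w^k\varphi(\tau_i)$ are $O(w^{k-j})$ on brick $i$, for $0\le j\le k$. Since $s\ge w$, the same holds for $w^k(\Phi-\varphi(\tau_i))$ on the tube in that brick.

Let $\chi(\xi)$ be a cutoff with bounded derivatives, supported in the tube. Let it equal $1$ where $|\nu|\le r_*/2$, except over the two end cubes. Put

$$F=c_0\big[G+\chi\,(w^k\Phi-G)\big].\tag{12}$$

By the product rule, $F$ defines a tilt problem for a small constant $c_0\le1/2$.

**One stage.** Suppose $s=w^k/\delta$, and set $u=c_0\delta/4$. Where $\chi=1$, the objective of stage $t$ is

$$f_t=1+c_0w^k(\Phi-v\xi_1),\qquad v=(-1)^t/4.$$

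Since $w\le s$, the condition $|\nabla f_t|\le c_0\delta/16$ implies

$$|\nabla_\xi(\Phi-v\xi_1)|\le1/16.\tag{13}$$

**Lemma B.2.** *Suppose stage $t$ starts over tooth $j$, with $K|\nu|^2\le1$, at least $C$ cubes from either end of $\Gamma$. Then it stays where $\chi=1$ and advances by $O(1)$ cubes. Any point of its trajectory that satisfies (13), including a limit point, has $K|\nu|^2\le1$ and lies over a tooth $j'\ge j$ with $j'\not\equiv t\pmod2$.*

*Proof.* Let $\tau^-$ be the lower endpoint of tooth $j$. Near it, $\tau$ is an affine function of $\theta_2$, and at $\tau^-$ we have $\partial_\tau(\Phi-v\xi_1)=-1$. So the flow cannot cross $\tau^-$ backwards while it stays where $\chi=1$.

The function $\Phi-v\xi_1$ does not increase along the flow. Initially $\Phi\le\varphi(\tau^-)+a+b+1$, and $\xi_1$ changes by at most $\tau-\tau^-+2$. Together with (10), this gives

$$K|\nu|^2+\tfrac34(\tau-\tau^-)\le4\ell+2.$$

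By the choice of $K$, the trajectory never reaches $|\nu|=r_*/2$, and its advance is bounded.

Away from the teeth, the tangential derivative of $\Phi-v\xi_1$ is at most $-1/2+1/4$. So (13) can hold only over some tooth $j'\ge j$. There its normal component reads

$$|2K\nu+(\psi-v)e_1|\le1/16.$$

It follows that $K|\nu|^2\le1$ and $(-1)^t\nu_1\ge1/(16K)=a/b$. If $j'\equiv t\pmod2$, then (11) gives $\partial_\tau\Phi\le-1$, which contradicts (13). ∎

The trajectory is bounded, so every positive tolerance is reached in finite time.

To run $J$ stages, take $m=C_1J$ bricks for a large integer constant $C_1$. Start on $\Gamma$ over an odd tooth, $C$ cubes from the beginning. By Lemma B.2, the tooth index increases at every stage. There are $2N$ teeth per cube, so (10) gives

$$f(\theta^{(J)})-f(\theta^{(0)})\ge c_0w^k(cJ-C)\gtrsim Jw^k\tag{14}$$

whenever $J\ge C_2$, for a large integer constant $C_2$.

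### B.3 Choosing the scales

Let $H=c_1E(\kappa,\delta)$, where the small constant $c_1$ is fixed below. Note that $H\le c_1\min\{\kappa\delta,1\}$.

If $H\le C_2\delta$, one stage suffices. Take $u=\delta/8$ and $F=u\theta_1^2$, and start at $0$. Training to tolerance $u/2$ gives $|\theta_1|\ge1/4$, so the risk increases by at least $u/16\gtrsim H$.

Otherwise $\delta\le c_1$, and we set

$$J=\min\{\kappa,\lfloor H/\rho^k\rfloor\},\qquad w=(H/J)^{1/k},\qquad s=w^k/\delta.$$

Then $J\ge C_2$, because $\rho^k\le\delta$. Also $w\ge\rho$, so $s\ge w$, and $mw^k=C_1H\le1$. By (14), the risk increases by $\gtrsim H$, provided the chain fits in $\Theta$.

By Lemma B.1 and $Js=H/\delta$, the chain lies in a cube of side

$$O\Big(s+\big(\Lambda^{d-1}Hw^{d-1}/\delta\big)^{1/d}+\Lambda'H^{1/k}\Big),\tag{15}$$

where $\Lambda,\Lambda'\lesssim L$. The last term is $O(c_1^{1/k})$, since $E\le L^{-d}$ when $k=d$. For the other two terms, consider two cases.

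*If $J=\kappa$*, then $s=H/(\kappa\delta)\le c_1$ and

$$Hw^{d-1}/\delta=(H/M)^{(k+d-1)/k}.$$

For $k\ne d-1$ this is at most $c_1$, because $E\le M$. (When $k\le d-2$, use $M\ge\min\{\kappa\delta,1\}$.) For $k=d-1$ it equals $H^2/(\kappa\delta)\le c_1^2L^{-(d-1)}$, which absorbs $\Lambda^{d-1}$.

*If $J<\kappa$*, then $s\asymp w\asymp\rho\le c_1^{1/(k-1)}$ and $\Lambda\lesssim1$. Moreover $Hw^{d-1}/\delta\asymp H\rho^{d-k}\le c_1$.

In both cases (15) is below $2$ for a small enough $c_1$. This proves Theorem 5.2. ∎

## Appendix C: Identical Domains

We prove Theorem 5.3. Sampling noise occasionally produces large tilts, so we now reserve $\theta_1$ for the tilt and fold the track into the other coordinates.

Let $w^k=2^{-k-1}n^{-1/2}$. Apply Lemma B.1 in dimension $d-1>k$, with $\sigma=1$ and $m=\lfloor c/w^k\rfloor\asymp\sqrt n$. After scaling by $w$, the chain has side $O(wm^{1/k})$. It therefore fits in $[-1,1]^{d-1}$.

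Build $\Gamma$, $\varphi$ and $\psi$ as in Appendix B.2, in the coordinates $(\theta_2,\dots,\theta_d)/w$, now with $a=b/2$ and $N=\lceil\ell/a\rceil$. In the second-to-last cube, away from the marked piece, add a fixed nonnegative bump to $\varphi'$ that makes it positive somewhere. Call the support of this bump the *stop*. Put

$$\Phi=\varphi(\tau)+\psi(\tau)\theta_1+|\nu|^2,\qquad V(\theta_1)=(|\theta_1|-\tfrac12)_+^{k+1},$$

$$F=c_0\big[G+\chi\,(w^k\Phi-G)+V\big].$$

As in (12), this defines a tilt problem for small $c_0$. In every domain, let $\zeta=\pm c_02^{-k}$ with equal probabilities. Write $u_t=c_0w^kv_t$. Then $v_t$ is $2/\sqrt n$ times a sum of $n$ independent signs.

**Confinement.** Start with $\theta_1=0$ and $\nu=0$, over a tooth in the second cube. The normal derivative vanishes at $\nu=0$, so the flow stays on this surface. There the objective is

$$1+c_0\big[w^k(\varphi+\psi\theta_1-v_t\theta_1)+V(\theta_1)\big].$$

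We have $|V'(\pm1)|=(k+1)2^{-k}>w^k(|v_t|+b)$, so $|\theta_1|\le1$ throughout. The flow cannot pass the stop. It also cannot cross backwards any point outside the teeth and the stop, because $\partial_\tau\Phi=-1$ there.

**Progress.** A stage trained to tolerance $c_0w^k/16$ ends at a point where

$$|\partial_\tau\Phi|\le1/16,\qquad|\psi-v_t+V'(\theta_1)/w^k|\le1/16.$$

By the first inequality, this point lies over a tooth or over the stop.

Suppose the stage starts over tooth $j$ and $(-1)^jv_t\ge1$. The second inequality forces $(-1)^j\theta_1>1/2=a/b$ at the end of the stage. By (11), with $\theta_1$ in place of $\nu_1$, the stage cannot end over tooth $j$. It therefore advances.

By the Paley–Zygmund inequality and symmetry, the event $(-1)^jv_t\ge1$ has probability at least $3/32$, conditionally on the past. By the Chernoff bound, with probability at least $1-e^{-c\kappa}$ the run reaches the stop or advances by at least $\kappa/20$ teeth. On this event, (10) and $V\ge0$ give

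$$f(\theta^{(\kappa)})-f(\theta^{(0)})\ge c_0w^k\big(c\min\{\kappa,m\}-C\big)\gtrsim\min\{\kappa/\sqrt n,1\}$$

for $\kappa,n\ge C$. ∎
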